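# UNITING CONTROL WITHOUT SWITCHING FOR NONLINEAR SYSTEMS WITH STABILIZABLE AND DETECTABLE LINEARIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract*—The problem of uniting a local and a global stabilizer of an equilibrium in one continuous time-invariant controller is studied. It is proved that any two continuous stabilizing state feedbacks vanishing at the equilibrium can be united by a dynamic controller, provided that the linearized plant is stabilizable. The global law is changed only in an arbitrarily small ball, and input-to-state stability is retained. Uniting is also possible for output feedback, if the linearization is in addition detectable and the global loop satisfies a weak robustness condition. Counterexamples show that neither stabilizability nor the dynamic extension can be omitted.

## I. INTRODUCTION

A feedback designed near an operating point can be optimal there, or converge in finite time, but its basin is often small. A global design has the opposite merits. The uniting problem asks for a globally stabilizing controller that equals the first law near the equilibrium and the second law far from it.

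Teel and Kapoor [2] posed the problem and gave a dynamic solution under special conditions. Morin, Murray and Praly [3] obtained a static solution when a path of stabilizers joins the two laws. Prieur and Praly [4], [5] found a plant, with non-stabilizable linearization, for which no continuous static solution exists. The general solutions developed since then use hybrid switching or time-varying laws [1], [5]–[7]. In particular, Efimov and Fradkov [1] use a dwell-time supervisor to get finite time practical stabilization of detectable systems, and they remark that the path required in [3] is difficult to check. The continuous time-invariant designs need a triangular plant or compatible Lyapunov functions [8]–[10].

This leaves a basic question, even for a linear local law: can switching always be avoided? We prove the following for stabilization of an equilibrium.

* If the linearization is stabilizable, **every** pair of continuous stabilizing state feedbacks vanishing at the origin can be united by a continuous time-invariant controller with $\max\{n,6\}+1$ states. An output feedback version holds under detectability and a robustness condition (Theorem 1).
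* Stabilizability cannot be omitted, whatever the dimension of the controller (Theorem 2).
* The controller states cannot be omitted. Two linear output feedbacks of a linear plant may need at least two states (Proposition 1). Static state feedback may fail for a planar plant with controllable linearization that is not affine in the input (Proposition 2).

The main idea is that the path assumed in [3] always exists after a dynamic extension. The given closed-loop dynamics can be moved from the plant into the controller, where they can be deformed freely. An internal copy of the plant is familiar from [2] and from Youla parametrizations; see [12] for a recent nonlinear one. The use of the h-cobordism theorem for Lyapunov functions follows Wilson [13] and Kvalheim [14]. Coron and Praly [11] showed that an added integrator can remove an obstruction to stabilization.

Section II presents the linear counterexample. Section III contains the main theorems. Section IV treats the planar plant. Three auxiliary lemmas are proved in the Appendix.

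## II. MOTIVATING EXAMPLE

Consider the controllable and observable linear plant of real order six

$$\dddot q=q+u,\qquad y=(\dot q,\ddot q),\qquad q,u\in\mathbb C. \tag{1}$$

If $c^3=-1$, the feedback $u=-3c\ddot q-3c^2\dot q$ gives the characteristic polynomial $(\lambda+c)^3$. Let $k_l$ and $k_g$ be these feedbacks for $c=e^{i\pi/3}$ and $c=e^{-i\pi/3}$. Both are exponentially stabilizing, and no static interpolation between them creates a second equilibrium. Nevertheless, every interpolation fails.

**Proposition 1.** *Let $u=k(y,\zeta)$, $\dot\zeta=g(y,\zeta)$ be a continuous controller with $\dim\zeta\le1$. Suppose that $(k,g)$ equals $(k_l(y),-\zeta)$ near the origin and $(k_g(y),-\zeta)$ outside a bounded set. Then it does not globally asymptotically stabilize (1).*

**Proof.** Suppose that it does. Let $F$ be the closed-loop field on $\mathbb R^d$, $d\in\{6,7\}$, and let $M_l,M_g$ be the Hurwitz matrices of the two linear loops. The difference $F(w)-M_gw$ is bounded, so all solutions enter a fixed ball and remain there. By Lemma A2 we may take $k,g$ smooth. Then $F$ is globally Lipschitz.

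Solutions decay exponentially near the origin and far from it, and they cross the intermediate annulus in bounded time. Hence the flow satisfies $|\varphi_t(w)|\le Ce^{-\nu t}|w|$ with some $\nu>0$.

The fields $F^r(w)=F(rw)/r$ form a continuous family for $r\in[0,\infty]$, with $F^0=M_l$ and $F^\infty=M_g$. They define a path in the space $\mathcal M$ of continuous maps $S^{d-1}\to\mathbb R^d\setminus\{0\}$. We compute its homotopy class with fixed ends in two ways.

The equilibria are given by $y=0$, $g(0,\zeta)=0$, $q=-k(0,\zeta)$. Therefore $k(0,0)=0$, and $\zeta g(0,\zeta)<0$ for $\zeta\ne0$. These conditions exclude nonzero equilibria, and they are preserved by rescaling and by convex combinations. Thus the path is homotopic to the segment $[M_l,M_g]$.

Next, use the homotopy of Krasnosel'skii and Zabreiko [15],

$$G_{r,t}(w)=(1+1/t)\big(\varphi_t(rw)/r-w\big).$$

There are no periodic solutions, so $G_{r,t}\in\mathcal M$. By the exponential estimate, $G$ extends continuously to $(r,t)\in[0,\infty]^2$, with $G_{r,0}=F^r$ and $G_{r,\infty}=-I$. The sides $r=0$ and $r=\infty$ consist of the Hurwitz matrices $(1+1/t)(e^{tM}-I)$ with $M=M_l,M_g$. Hurwitz matrices form a set that is star-shaped about $-I$. Consequently the triangle

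$$M_l\to M_g\to -I\to M_l$$

is contractible in $\mathcal M$.

The plant block of this triangle is a loop in $GL_3(\mathbb C)$. On the first side $\det_{\mathbb C}(-M)=-1$. On the other two sides this determinant has the form $((1-s)c+s)^3$, and its argument increases by $\pi$ on each. So the loop generates $\pi_1GL_3(\mathbb C)$ and represents the nonzero element of $\pi_1SO(d)=\mathbb Z/2$.

The $J$-homomorphism $\pi_1SO(d)\to\pi_{d+1}(S^d)$ is an isomorphism [16], and it factors through $\pi_1\mathcal M$. Hence the triangle is not contractible, a contradiction. ∎

A general uniting theorem must therefore allow several controller states.

## III. MAIN RESULT

Consider the plant

$$\dot x=f(x,u),\qquad y=h(x), \tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the maps $f,h$ are $C^1$, $f(0,0)=0$ and $h(0)=0$. Let $(A,B,C)$ be its linearization at the origin.

Closed loops are only assumed continuous, and stability always refers to all their solutions. GAS means globally asymptotically stable. By Kurzweil's theorem [17], an asymptotically stable equilibrium of a continuous field has a $C^\infty$ strict Lyapunov function that is proper on its basin.

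**Assumption 1.** *The feedbacks $k_g(y)$ and $k_l(y)$ are continuous and vanish at zero. The first makes the origin of (2) GAS. The second makes it locally asymptotically stable.* □

**Assumption 2.** *The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.* □

This holds whenever either law is a stabilizing design for the linearized plant.

**Assumption 3.** *There are $\delta_0>0$ and a compact set $Q$ with the following property. Any solution of (2) such that $|u-k_g(y)|\le\delta_0$ always, and $u=k_g(y)$ whenever $|y|\ge\delta_0$, has no finite escape time and eventually stays in $Q$.* □

For $y=x$ this follows from Assumption 1: take for $Q$ a Lyapunov sublevel set containing the $\delta_0$-ball. It also holds if the global loop is input-to-state stable (ISS) with respect to control errors.

The two given laws may themselves be dynamic. In that case append their states to $x$ and $y$, treat the derivatives of these states as inputs, and let the state $\xi$ of the idle law obey $\dot\xi=-\xi$. This preserves Assumption 2.

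Assumption 3 can then be arranged under a detectability hypothesis of the type used for hybrid uniting in [7]. Suppose that a smooth, proper, positive definite function $W$ satisfies $\dot W\le-W+\alpha(|u|)+\alpha(|y|)$ with $\alpha\in\mathcal K_\infty$. Add to the global law the norm estimator [18]

$$\dot\rho=-\rho+\alpha(|k_g(y)|)+\alpha(|y|).$$

Under the admissible errors, $\frac{d}{dt}(W-\rho)\le-(W-\rho)+c$ for a constant $c$. Errors act only when $|\rho|\le\delta_0$. So they act only in a compact set of states, which eventually is independent of the solution. Outside that set the GAS loop operates, and Assumption 3 follows.

**Definition 1.** *A continuous controller*

$$u=k(y,\zeta),\qquad \dot\zeta=g(y,\zeta),\qquad \zeta\in\mathbb R^N, \tag{3}$$

*unites $k_l$ and $k_g$ within radius $\Delta$ if:*

1. *the origin of (2), (3) is GAS;*
2. *$(k,g)=(k_l(y),-\zeta)$ near $(y,\zeta)=0$;*
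3. *$(k,g)=(k_g(y),-\zeta)$ for $|(y,\zeta)|\ge\Delta$.* □

No initialization of $\zeta$ is allowed. The last condition also excludes emulating a time-varying law with a timer that runs while $y$ is large. Such a timer can grow without bound under a persistent disturbance.

**Definition 2.** *A solution is ancient in $U$ if it is defined on $(-\infty,0]$ and stays in $U$. A jointly continuous family of fields $F_s$, $s\in[0,1]$, with $F_s(0)=0$ is a stable path if there is a closed ball $U$ about the origin in which each $F_s$ has only the zero ancient solution.* □

The ball may be decreased, so stable paths can be concatenated.

**Theorem 1.** *Let Assumptions 1–3 hold. For every $\Delta>0$ there is a controller (3) with $N=n+\max\{n,6\}+1$ that unites $k_l$ and $k_g$ within radius $\Delta$ and satisfies $|k(y,\zeta)-k_g(y)|\le\Delta$ everywhere.*

*If $y=x$, then Assumption 1 and stabilizability of $(A,B)$ suffice, and one can take $N=\max\{n,6\}+1$. If both laws are $C^r$, $1\le r\le\infty$, the controller can be taken $C^r$.*

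**Proof.** *Step 1: construction of a stable path.* Choose $K,L$ such that $H=A+BK$ and $A-LC$ are Hurwitz. Let $k_*$ be either $k_l$ or $k_g$, and put

$$X(z)=f\big(z,k_*(h(z))\big),\qquad O=f(\hat x,u)+L\big(y-h(\hat x)\big).$$

Consider six controllers with state $\xi=(\hat x,z)$:

| No. | $u$ | $\dot{\hat x}$ | $\dot z$ |
|---|---|---|---|
| 0 | $k_*(y)$ | $-\hat x$ | $-z$ |
| 1 | $k_*(y)$ | $O$ | $f(\hat x,u)-H(\hat x-z)$ |
| 2 | $k_*(h(z))+K(\hat x-z)$ | $O$ | $f(\hat x,u)-H(\hat x-z)$ |
| 3 | $k_*(h(z))+K(\hat x-z)$ | $O$ | $X(z)$ |
| 4 | $K\hat x$ | $O$ | $X(z)$ |
| 5 | $K\hat x$ | $O$ | $-z$ |

Join consecutive rows from 0 to 4 by linear interpolation with parameter $s$. In the last two columns, $u$ always denotes the control actually applied. Join rows 4 and 5 by the path of Lemma A3. If $n<6$, append $6-n$ coordinates $z'$ with $\dot z'=-z'$, which take part only in this last deformation.

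We check that the closed loops form a stable path. Quadratic Lyapunov functions give the following fact. If $M$ belongs to a compact set of Hurwitz matrices and $\varepsilon$ is small, then a function that is bounded on $(-\infty,0]$ and satisfies $|\dot e-Me|\le\varepsilon|e|$ is zero. Take an ancient solution in a small ball. Below, $o(1)$ tends to zero with the radius of the ball, uniformly in $s$.

Between rows 0 and 1 we have $\dot x=X(x)$, so $x=0$ by Lemma A1. The equation for $(\hat x,z)$ is then $C^1$. Its Jacobian at zero is block triangular, with the Hurwitz diagonal blocks $s(A-LC)-(1-s)I$ and $sH-(1-s)I$. Hence $\xi=0$.

From row 1 on,

$$\tfrac{d}{dt}(x-\hat x)=(A-LC+o(1))(x-\hat x),$$

so $\hat x=x$. Put $e=x-z$. Between rows 1 and 2 we have $\dot e=He$. Between rows 2 and 3, with $v=k_*(h(z))$,

$$\dot e=(1-s)He+s\big[f(z+e,v+Ke)-f(z,v)\big]=(H+o(1))e.$$

In both cases $e=0$. Then $u=k_*(y)$, so $\dot x=X(x)$ and $x=0$.

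Between rows 3 and 5 the equation for $z$ is autonomous, and $z=0$ by Lemmas A1 and A3. Then $u=Kx$, so $\dot x=(H+o(1))x$ and $x=0$.

Row 5 does not depend on $k_*$. Follow the path for $k_l$ and then the reversed path for $k_g$. With $\eta=(y,\xi)$, we obtain controllers $(u,\dot\xi)=\kappa_s(\eta)$, defined near zero, such that

$$\kappa_0=(k_l(y),-\xi),\qquad \kappa_1=(k_g(y),-\xi),\qquad \kappa_s(0)=0.$$

Their closed loops $\dot w=F_s(w)$, $w=(x,\xi)$, form a stable path in a ball $U$. The controller $\kappa_1$ is defined globally. If $y=x$, omit the observer and put $\hat x=x$ throughout.

*Step 2: the controller.* We may assume that $\Delta\le\delta_0$ and that $|\eta|\le\Delta/4$ on $U$. Let $\theta$ equal 0 on $[0,1]$, equal 1 on $[2,\infty)$, and be linear in between. Introduce one more state $\sigma\in\mathbb R$ and set

$$\begin{aligned}
&(u,\dot\xi)=\kappa_s(\eta),\qquad s=\max\{a,\theta(|\sigma|)\},\qquad a=\theta(|\eta|/\delta),\\
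&\dot\sigma=a(1-a)\max\{2-|\sigma|,0\}-\gamma_\mu(\eta,\sigma).
\end{aligned} \tag{4}$$

Here $0<\delta\le\Delta/4$, $\mu>0$, and $\gamma_\mu$ is any continuous function such that:

* $\sigma\gamma_\mu>0$ for $\sigma\ne0$;
* $\gamma_\mu=\sigma$ near the origin, and also when $|\eta|\ge\Delta/2$ or $|\sigma|\ge3$;
* $|\gamma_\mu|\le\mu$ when $|\eta|\le\Delta/4$ and $|\sigma|\le2$.

Thus $\sigma$ accumulates the time spent in the transition zone and forgets it slowly. With $\zeta=(\xi,\Delta\sigma/6)$, conditions 2 and 3 of Definition 1 hold.

*Step 3: choice of $\delta$.* In (4), the difference $\kappa_s(\eta)-\kappa_1(\eta)$ vanishes for $|\eta|\ge2\delta$ and tends to zero uniformly as $\delta\to0$. For small $\delta$ this gives $|u-k_g(y)|\le\Delta$.

By Assumption 3, solutions are forward complete and $w$ eventually stays in a fixed compact set. Lemma A2, applied to $F_1$, lets us fix $\delta$ so that $w$ eventually stays in $U$, for every $\mu$. Also $\sigma$ eventually stays in $[-3,3]$. By Lemma A1, it remains to show that zero is the only ancient solution in $U\times[-3,3]$.

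*Step 4: choice of $\mu$.* Every such solution has $|\sigma|\le2$, because $|\sigma|$ decreases at a rate bounded away from zero when $2\le|\sigma|\le3$. Choose $\varrho>0$ such that $|w|\le\varrho$ implies $a=0$. We claim that, for small $\mu$, all these ancient solutions satisfy $|w|<\varrho$.

Suppose not. Time shifts and the Arzelà–Ascoli theorem give, as $\mu\to0$, an ancient solution of (2), (4) with $\gamma_\mu$ replaced by zero, for which $|w(0)|\ge\varrho$. Along it $\sigma$ is nondecreasing, so $\sigma$ has a limit $\sigma_*$ as $t\to-\infty$.

Any limit of shifts of this solution towards $-\infty$ is a solution with $\sigma\equiv\sigma_*$. If $|\sigma_*|=2$, then $s\equiv1$ on it. Otherwise $a(1-a)\equiv0$, and $a$ is constant by continuity. In both cases $s$ is constant, so the stable path property gives $w\equiv0$ on the limit solution.

Therefore $w(t)\to0$ as $t\to-\infty$. Let $t_0$ be the first time at which $|w|=\varrho$. On $(-\infty,t_0]$ we have $a=0$, so $\sigma$ and $s$ are constant there. The stable path property now gives $w(t_0)=0$. This contradiction proves the claim.

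Fix such a $\mu$. Along any ancient solution $a=0$, so $\dot\sigma=-\gamma_\mu$. Boundedness in backward time forces $\sigma\equiv0$. Then $s\equiv0$ and $w\equiv0$. Hence the closed loop is GAS.

Finally, suppose that both laws are $C^r$. Perform the construction with $\Delta/2$. The controller is then $C^r$ outside a compact annulus in the $(y,\zeta)$-space. Approximate it uniformly near that annulus by a $C^r$ map. Assumption 3 and Lemma A2 show that GAS is preserved. ∎

The next theorem shows that stabilizability is the exact condition on the linearization, among pairs with $B\ne0$ whose uncontrollable part is Lyapunov stable.

**Theorem 2.** *Let $B\ne0$, and let the uncontrollable part of $(A,B)$ be Lyapunov stable but not asymptotically stable. There are a cubic polynomial plant with linearization $(A,B)$ and $y=x$, and two smooth globally stabilizing feedbacks vanishing at zero, that no controller (3) unites, for any $N$ and $\Delta$.*

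**Proof.** A linear change of variables and a linear feedback bring the linear system to the form

$$\dot p=v,\qquad \dot q=Sq,\qquad \dot r=A_0r+b_0p+B_0v'.$$

Here $p,v$ are scalar, $(v,v')$ is the input, $S$ is skew-symmetric, $\dim q\ge1$, and $A_0$ is Hurwitz. To obtain it, take a Brunovsky chain $\xi_1,\dots,\xi_j$, put $p=(d/dt+1)^{j-1}\xi_1$, and stabilize the other chains.

Choose $T>0$ and a unit vector $q_0$ with $e^{TS}q_0=q_0$. Put $\varepsilon=\pi/T$ and replace the second equation by

$$\dot q=Sq+(v^2/\varepsilon^2-p^2)\,q.$$

Let $a=b|q|^2/(1+|q|^2)$, where $b>0$ and $6b^2\le\varepsilon$. Define $k_l$ and $k_g$ by $v'=0$ and

$$v=\varepsilon(a-p),\qquad v=\varepsilon(-a-p),$$

respectively.

By symmetry it suffices to prove that $k_l$ is globally stabilizing. Solutions are forward complete and enter the invariant strip $|p|\le2b$. Put $e=p-a$ and, for $q\ne0$, put $W=\ln|q|+e^2/\varepsilon$. Write $a'=da/d\ln|q|$, so that $0\le a'\le b/2$. In the strip,

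$$\dot W=(e^2-p^2)(1-2ea'/\varepsilon)-2e^2\le-\tfrac12(e^2+p^2)\le-a^2/4.$$

It follows that $|q(t)|\le C|q(0)|$ for solutions starting in the strip, and that $q\to0$. The equations for $p,r$ form a Hurwitz system driven by $a$. Thus the origin is GAS.

Suppose that (3) unites these laws. By Lemma A2 we may take it smooth. Let $\omega=(p,r,\zeta)$, and let $P(\rho,\omega_0)=\omega(T)$ for the solution with $q(0)=\rho q_0$, $\rho\ge0$, and $\omega(0)=\omega_0$. Note that $q(T)=|q(T)|q_0$.

The map $P(0,\cdot)$ is the time-$T$ map of a GAS system. Its only fixed point is zero, and deforming $T$ to a large time shows that the index of this point is one. By the Leray–Schauder continuation theorem [19], the component $\mathcal C$ of the origin in the set $\{(\rho,\omega_0):P(\rho,\omega_0)=\omega_0\}$ is unbounded.

We claim that every nonzero point of $\mathcal C$ satisfies

$$p>0\ \text{ on }[0,T],\qquad |q(T)|<\rho. \tag{5}$$

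Near the origin the law $k_l$ acts. Since $p(T)=p(0)$, the function $p$ lies between the minimum and the maximum of $a$ on $[0,T]$. The ratio of these two numbers tends to one at the origin. Hence $p>a/2$ and $\frac d{dt}\ln|q|=a(a-2p)<0$, which gives (5).

So the points satisfying (5), together with the origin, form an open subset of $\mathcal C$. At a nonzero limit point of this subset, $p\ge0$ and $|q(T)|\le\rho$. Equality would give a nonzero periodic solution or equilibrium. Therefore

$$\int_0^T(\dot p^2/\varepsilon^2-p^2)\,dt<0.$$

By Wirtinger's inequality, this is impossible if $p$ has a zero and $p(T)=p(0)$. The subset is thus also closed, and the claim follows.

Under $k_g$, the inequality $p>0$ implies $\dot p<0$. Hence every solution represented in $\mathcal C$ meets the $\Delta$-ball during $[0,T]$. Afterwards it stays in a fixed bounded set, so $\omega_0=\omega(T)$ is bounded on $\mathcal C$. Before the first meeting $k_g$ acts, so $p$ and $\frac d{dt}\ln|q|$ are uniformly bounded. Thus $\rho$ is bounded too, which contradicts the unboundedness of $\mathcal C$. ∎

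If $S$ is invertible, a static convex combination of these two laws has no nonzero equilibrium. The obstruction then comes entirely from periodic solutions.

We now turn to the two goals of [1], namely robustness to disturbances and convergence in finite time.

**Corollary 1.** *Let Assumptions 1–3 hold, where (2) is the case $d=0$ of a continuous system $\dot x=f(x,u,d)$. Suppose that either $y=x$ and the global loop is ISS with respect to $d$, or the global loop is ISS with respect to both $d$ and additive control errors. Then the loop of Theorem 1, including the controller state, is ISS with respect to $d$.*

**Proof.** Put $w=(x,\zeta)$. The differences $k-k_g$ and $g+\zeta$ are bounded, and for $y=x$ they vanish when $|x|\ge\Delta$. In either case,

$$|w(t)|\le\beta(|w(0)|,t)+\gamma(\|d\|)+c$$

for some $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $c\ge0$. For $\|d\|\ge1$, the constant can be absorbed in the gain.

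For $\|d\|\le1$, put $R=1+\gamma(1)+c$. Solutions starting in the $R$-ball stay in a fixed compact set. On that set, a Lyapunov function of the undisturbed loop satisfies $\dot V\le-\alpha_1(|w|)+\alpha_2(|d|)$ with $\alpha_i\in\mathcal K_\infty$. This gives the ISS estimate for those solutions. Any other solution reaches the ball in a time bounded in terms of $|w(0)|$, and until then $|w|\le\beta(|w(0)|,0)+|w(0)|$. Together these estimates give ISS. ∎

**Corollary 2.** *Let $y=x$, let $f$ be $C^2$, and let $(A,B)$ be controllable. Let $k_g$ be a continuous global stabilizer vanishing at zero. For every $\Delta>0$ there is a continuous globally stabilizing controller (3) with $|k-k_g|\le\Delta$, under which $x$ reaches zero in finite time and stays there. The settling time is bounded on bounded sets of initial states.*

**Proof.** On the Brunovsky chains of $(A,B)$, use the homogeneous finite time stabilizers of [20] with a common negative degree close to zero. All weights are then close to one, so the remainder $O(|x|^2+|u|^2)$ has higher weighted order. A homogeneous Lyapunov function shows that this law stabilizes (2) locally in finite time. Take it as $k_l$ in Theorem 1. The last assertion follows because attraction is uniform on bounded sets. ∎

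For example, consider a smooth input-affine passive plant that is zero-state detectable and has a proper positive definite storage function. Its saturated damping feedback is globally stabilizing [21]. If the linearization is controllable, Corollary 2 gives exact finite time convergence of the plant state, without switching, under any prescribed bound on $|u|$.

## IV. APPLICATION TO A PLANAR SYSTEM

Consider the plant

$$\dot x_1=x_2-u_1^2,\qquad \dot x_2=u_2,\qquad y=x. \tag{6}$$

Its linearization is the double integrator. By Theorem 1, any two laws satisfying Assumption 1 can be united with seven controller states. Static uniting can fail, although the whole state is measured.

**Proposition 2.** *The plant (6) has a continuous globally exponentially stabilizing feedback $k_g$, smooth outside the origin, with the following property. Every continuous static feedback that equals $k_g$ outside a bounded set, vanishes at zero and is Lipschitz near zero produces a nonzero equilibrium.*

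**Proof.** *Construction of $k_g$.* Start from the feedback $u=(0,-x_1-x_2)$, with closed-loop field $X_0$. For $j\in\mathbb Z$, let $D_j$ be the disc of radius $2^{j-1}$ centered at $(0,2^j)$. Let $D_j'$ be the concentric disc of radius $0.4\cdot2^j$. Discs $D_j$ of equal parity are disjoint. The discs $D'_j$ cover the positive $x_2$-axis, and all the discs lie in the sector $\Sigma=\{\sqrt3|x_1|\le x_2\}$.

Twist each $D_j$ by rotating its concentric circles through an angle $\alpha\ge0$. Take $\alpha$ to be a fixed smooth function of the relative radius, equal to $6\pi$ on $D'_j$ and to zero near $\partial D_j$. Let $\Psi_0$ and $\Psi_1$ be the products of the even and the odd twists. Put $Y=(\Psi_1\Psi_0)_*X_0$.

Let $\phi$ be the continuous argument of $Y$ in the upper half-plane that lies in $[-\pi/2,\pi/2]$ outside $\Sigma$. In polar frames the differential of a twist is a shear. So it turns each vector by an angle within $\pi$ of $\alpha$. Let $\Gamma$ be the image of the positive $x_2$-axis under $\Psi_1$. At each point of $\Gamma$ one of the two twists contributes $6\pi$, and therefore

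$$\phi>6\pi-\pi-\pi/2>4\pi\quad\text{on }\Gamma. \tag{7}$$

The curve $\Gamma$ divides the upper half-plane into a right and a left part.

Choose a smooth function $b:[-1,1]\to[0,1]$ with $b(c)=1$ for $c\le1/4$ and $b(c)=0$ for $c\ge1/2$. The functions

$$\omega(c)=b(c)\sqrt{1-c},\qquad \nu(c)=\big(1-\omega(c)^2\big)/c$$

are smooth, with $\nu(0)=1$, and $\nu>0$. In $\Sigma$ define $k_g$ by

$$u_1=\pm\sqrt{x_2}\,\omega(\cos\phi),\qquad u_2=x_2\,\nu(\cos\phi)\sin\phi.$$

Take the minus sign exactly at the points to the right of $\Gamma$ where $\phi<4\pi$. By (7), the choice of sign changes only where $\phi=4\pi$, and $u_1$ vanishes near such points. Near the sides of $\Sigma$ we have $\cos\phi>1/2$, and the formula gives the original linear feedback. Use that feedback outside $\Sigma$.

The resulting $k_g$ is continuous, and it is smooth outside zero. Its closed-loop field is a positive multiple of $Y$. The construction is self-similar under $x\mapsto4x$. Hence this multiple and the ratio $|\Psi_1\Psi_0(x)|/|x|$ are bounded above and below by positive constants. Global exponential stability follows from that of $X_0$.

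*The obstruction.* Suppose that a feedback as in the statement has no nonzero equilibrium. Let $\phi$ now be the continuous argument of its closed-loop field on $\{x_2\ge0\}\setminus\{0\}$, chosen to agree with the preceding one for large $|x|$. On the $x_1$-axis we have $\dot x_1\le0$. By continuity, $\phi\in[-3\pi/2,-\pi/2]$ on its positive half and $\phi\in[\pi/2,3\pi/2]$ on its negative half.

Let $\chi$ be continuous, equal to 0 on $(-\infty,5\pi/2]$ and to 1 on $[7\pi/2,\infty)$. Define

$$\Theta(x)=\begin{cases}e^{2\pi i\chi(\phi(x))},&u_1(x)<0,\\ 1,&u_1(x)\ge0.\end{cases}$$

If $u_1=0$ and $x_2>0$, then $\cos\phi>0$, so $\Theta=1$ nearby. Also $\Theta=1$ near the $x_1$-axis. Thus $\Theta$ is continuous, and its winding number along an upper semicircle does not depend on the radius.

On a large semicircle, $\Theta=e^{2\pi i\tilde\chi}$, where $\tilde\chi=\chi(\phi)$ to the right of $\Gamma$ and $\tilde\chi=1$ elsewhere. By (7), $\tilde\chi$ is continuous. It passes from 0 to 1, so the winding number is one.

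On a small semicircle of radius $r$, with polar angle $\vartheta$, we have $\dot x_1=r\sin\vartheta-u_1^2$. The term $u_1^2$ and its Lipschitz constant in $\vartheta$ are $O(r^2)$. Hence the set where $\dot x_1\le0$ consists of two end arcs, possibly reduced to points. On these arcs $\phi\le3\pi/2$, and between them $\cos\phi>0$. So $\Theta\equiv1$ and the winding number is zero, a contradiction. ∎

This example also concerns global stabilization with prescribed local behavior [10], where agreement with $k_g$ at infinity is not required. In (6), replace $u$ by $\psi(x)u+(1-\psi(x))k_g(x)$, where $\psi$ is smooth, compactly supported and equal to one near zero. The new plant is $C^\infty$, has controllable linearization, and is globally stabilized by $k_g$.

By Proposition 2, none of its continuous static global stabilizers is linear, or even Lipschitz, near the origin. By Theorem 1, every stabilizing linear law is the local part of a continuous dynamic global stabilizer.

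## V. CONCLUSION

For an equilibrium with stabilizable linearization, continuous local and global stabilizing state feedbacks that vanish there can always be united by a continuous time-invariant dynamic controller. Output feedbacks can be united under detectability and Assumption 3. The counterexamples show that both stabilizability and the dynamic extension are needed.

The proof establishes existence and gives no numerical values for $\delta$ and $\mu$. It does not cover a global law that only stabilizes a set, such as the energy level of the pendulum in [1]. The minimal controller dimension, and static state feedback uniting for input-affine plants, are not settled here.

## APPENDIX

The first two lemmas are standard; Lemma A1 is a form of Conley's attractor criterion [22].

**Lemma A1.** *Let $F$ be continuous, $F(0)=0$, and let $U$ be a compact neighborhood of zero. If zero is the only ancient solution in $U$, then the origin is asymptotically stable and attracts every solution that eventually stays in $U$. Conversely, if the origin is asymptotically stable, then zero is the only ancient solution in a small ball.*

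**Proof.** By the Arzelà–Ascoli theorem, every limit point of a solution that eventually stays in $U$ is the endpoint of an ancient solution. Hence it is zero.

If stability failed, solutions starting arbitrarily near zero would reach the boundary of a fixed small ball contained in $U$. Shift their first hitting times to zero and pass to a limit. The limit is either ancient or starts at the origin, and in the second case we extend it backward by zero. Both cases contradict the hypothesis.

For the converse, a strict Lyapunov function would increase in backward time along a nonzero ancient solution at a rate bounded away from zero. This is impossible on a compact set. ∎

**Lemma A2.** *Let the origin be GAS for a continuous field $F$. For every compact set $Q$ and neighborhood $U$ of zero there is $\varepsilon>0$ such that any absolutely continuous curve that eventually stays in $Q$, and there satisfies $|\dot w-F(w)|\le\varepsilon$, eventually stays in $U$.*

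*Consequently, GAS persists under perturbations that vanish on a fixed neighborhood of zero, are small enough on $Q$, and leave all solutions forward complete and eventually in $Q$.*

**Proof.** Take a smooth proper strict Lyapunov function $V$ and $c>0$ with $\{V\le c\}\subset U$. For small $\varepsilon$, the derivative of $V$ along the curve is uniformly negative on $Q\cap\{V\ge c\}$. For the second assertion, choose $U$ inside the unperturbed neighborhood. ∎

The last lemma is a local version, for continuous fields, of a theorem in [14]. Its proof uses the same ideas.

**Lemma A3.** *Let the origin be asymptotically stable for a continuous field $X$ on $\mathbb R^d$, $d\ge6$. Then a stable path joins $X$ to the field $-z$.*

**Proof.** Let $V$ be a smooth strict Lyapunov function and $D=\{V\le c\}$ a compact sublevel set. Let $\varphi_t$ be the flow of $Z=-\nabla V$. This flow contracts $D$ to the origin. It also shows that $\partial D$ is a deformation retract of $D\setminus\{0\}$, which is simply connected because $d\ge3$.

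A compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a ball [23, §9]. So there is a diffeomorphism $\Phi$ from $D$ to the unit ball with $\Phi(0)=0$.

Pull back the field $-z$ by $\Phi$. Both the pullback and $Z$ strictly decrease $|\Phi|^2$ in a collar of $\partial D$. Blending them in this collar gives a smooth field $Y$ such that $Y=Z$ near $\partial D$, $Y(z)=-z+o(|z|)$, and $|\Phi|^2$ is a strict Lyapunov function for $Y$.

Put $Y_t=(\varphi_t)_*Y$ on $\varphi_t(D)$ and $Y_t=Z$ on the rest of $D$, and let $Y_\infty=Z$. The sets $\varphi_t(D)$ shrink to zero. Hence the normalized fields

$$\hat Y_t(z)=|z|\,Y_t(z)/|Y_t(z)|,\qquad \hat Y_t(0)=0,$$

are jointly continuous for $t\in[0,\infty]$. In backward time, every nonzero solution of $\hat Y_t$ leaves $\varphi_t(D)$ and then leaves $D$. So these fields form a stable path.

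The segment from $X$ to $\hat Y_\infty$ has the common Lyapunov function $V$. The segment from $\hat Y_0$ to $-z$ has the common local Lyapunov function $|z|^2$. Concatenating the three paths proves the lemma. ∎
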